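# A private census needs to pay for microdata only once

Claude

*Autonomous unpublished manuscript*

**Significance.** Census tables are computed from a file of synthetic person records, called microdata. Under differential privacy this format costs accuracy, because counts must be nonnegative and must add up. The existing general guarantee pays that cost once for every table. We prove that paying it once in total suffices, and that no private method does better. Reaching this optimum requires a different design, since fixing the Gaussian measurements in advance is provably wasteful.

## Abstract

The 2020 U.S. Census added Gaussian-type noise to many tables and then fitted microdata to the noisy counts. Su, Su and Wang showed that exact privacy accounting would allow less noise. We ask how accurate the resulting tables can be when the whole mechanism is open to choice.

For any $d$ tables on $N$ record types, we construct a $\mu$-Gaussian differentially private mechanism that outputs microdata and has root mean squared error
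$$\frac{\sqrt{2\log N}+O\big((d(d+\log N))^{1/4}\big)}{\mu}$$
in every cell. It runs in time polynomial in $d$ and $N$. The squared error is thus of order $(d+\log N)/\mu^2$, where the previous general bound was $d\log(dN)/\mu^2$. This order is minimax for bounded-order marginals over any geographical hierarchy. If $d=o(\log N)$ and the total and the detailed table are among the tables, the leading constant is minimax too. Our mechanism remeasures the cells that obstruct a nonnegative fit. We also prove that Gaussian measurements fixed in advance can lose a factor of order $\log N$ in squared error, whatever the queries, budget allocation and post-processing.

## 1. Introduction

The disclosure avoidance system of the 2020 Census has two stages [4]. It first produces a noisy measurement file (NMF) by adding discrete Gaussian noise to a fixed list of counts. It then converts that file into microdata. The Census Bureau asked whether its privacy analysis left part of the budget unused [3]. Su, Su and Wang [1] showed that it did: at nearly the same guarantee for each geographical level, the noise variances could be 15% to 25% smaller. They later gave exact accounting for heterogeneous allocations [2]. Both works keep the two-stage design, and so leave open how much accuracy a privacy budget can buy.

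The obstacle is the microdata requirement. Abowd et al. [5] proved an uncertainty principle for one table and its total: under concentrated privacy, keeping the total accurate multiplies the squared error of some cell by the logarithm of the number of cells (see also [6]). They matched this order for one table. For many tables they proposed algorithms, and listed the absence of performance proofs as a limitation.

The general guarantee available for many tables comes from fitting the noisy counts in the maximum norm [5, 7]. With $d$ tables and $m$ cells in all, it gives squared error $O(d\log m/\mu^2)$, against $d/\mu^2$ for the NMF itself. Later work bounds the error of a top-down method on a single hierarchy [8] and improves the Bureau's post-processing [9]. For unbiased counts on complete trees, which may be negative, the optimal Gaussian factorization is known [10].

In this paper, we show that the cost of many tables and the cost of microdata add rather than multiply (Theorem 1). We give matching lower bounds for all private mechanisms, including the leading constant when $d=o(\log N)$ (Theorems 3 and 4). We then show that the two-stage design cannot reach this optimum, even with exact accounting (Theorem 5).

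Our mechanism is sequential. When no microdata fit the current estimates, linear programming duality supplies a weighted set of cells whose estimates are wrong on average, and we remeasure one of them. The main difficulty is that this set also contains accurate cells. Remeasuring those could exhaust the budget of the people in them. We therefore let each record type bet that the remeasurements charged to it are unnecessary, and we choose cells so that the total capital of the bettors does not grow in expectation. This controls the budgets of all $N$ types at the price of a single additive $\log N$.

Several earlier ideas enter. Correcting large Gaussian errors afterwards is due to Steinke and Ullman [11], and was refined in [12]. Dagan and Kur [13] avoid such errors by using bounded noise. Those results concern $(\varepsilon,\delta)$-privacy at one value of $\delta$, whereas we keep the entire Gaussian privacy curve. Adaptive measurement for synthetic data appears in [14, 15]. Our selection rule follows the principle of Blackwell approachability [16] and defensive forecasting [17]. The privacy proof uses known privacy filters [21, 22, 23].

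## 2. Preliminaries

A dataset is a vector $x\in\mathbb Z_{\ge0}^N$ counting the persons of each record type. As in [1], neighboring datasets differ by adding or removing one person.

A mechanism is $\mu$-Gaussian differentially private ($\mu$-GDP) if, for neighboring datasets, the trade-off function between its output distributions is at least that between $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ [18]. It is $\rho$-zCDP if their Rényi divergence of every order $\nu>1$ is at most $\rho\nu$ [19]. The Bureau uses zCDP, and $\mu$-GDP implies $\mu^2/2$-zCDP [18]. Our upper bounds hold for the stronger notion and our lower bounds for the weaker one.

A *table* is a partition of the types into nonempty *cells*. The *total* is the table with one cell, and the *detailed table* has one cell per type. A list of $d$ tables is described by a matrix $W\in\{0,1\}^{m\times N}$ with one row $W_q$ per cell. Each column has $d$ ones, so $m\le dN$.

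A *microdata mechanism* $M$ outputs a vector $y\in\mathbb R_{\ge0}^N$. Following [5], its error is
$$\operatorname{err}(M)=\sup_x\max_q\big(\mathbb E\,(W_qy-W_qx)^2\big)^{1/2}.$$
The *minimax error* is the infimum of this quantity over $\mu$-GDP microdata mechanisms.

A *census workload of order $r$* is built from the following data.

- The geography has $h\ge2$ nested levels, from the nation down to $B$ blocks. Every unit above the block level has at least two children.
- There are finitely many attributes, each with at least two values. A type consists of a block and a value of each attribute.
- A family $\mathcal S$ of attribute sets contains $\varnothing$ and covers all attributes. Each member has size at most $r$, except possibly the set of all attributes. We write $k$ for the number of members of size at most $r$.

For each level and each $S\in\mathcal S$, the workload has the table that classifies persons by their unit at that level and their attributes in $S$. Thus $hk\le d\le2hk$.

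## 3. Results

All proofs are in Appendix A. Logarithms are natural.

### 3.1 Microdata at an additive cost

The upper bound holds for bounded linear queries. It also allows public linear constraints on the output, such as structural zeros.

**Theorem 1.** *Let $W\in[-1,1]^{m\times N}$ have no zero row, and suppose $\sum_qW_{qi}^2\le d$ for every $i$, where $d\ge1$. Let $\mathcal C\subseteq\mathbb R_{\ge0}^N$ be a nonempty public polyhedron, and let $\mu>0$. Put*
$$\ell=\log\big(3N\log(3m)\big),\qquad\gamma=\big(d(d+\ell)\big)^{1/4}.$$
*Procedure 1 outputs $y\in\mathcal C$ and is $\mu$-GDP, even if all its measurements are published. For every dataset $x\in\mathcal C$ and every $q$,*
$$\big(\mathbb E\,(W_qy-W_qx)^2\big)^{1/2}\le\frac{\sqrt{2\ell}+48\gamma}{\mu}.$$
*If $W$ has entries in $\{0,1\}$, the procedure solves at most $m\cdot\operatorname{poly}(d,\log(3mN))$ linear programs. If also $\mu\le2\gamma$, it may use discrete Gaussian noise throughout. It is then $\mu^2/2$-zCDP, with the same error bound.*

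For tables, $\ell=\log N+O(\log\log(3dN))$, which gives the bound in the abstract.

The procedure uses the parameters
$$\sigma=\frac{2\gamma}{\mu},\qquad a=\frac{\sqrt{2\ell}+26\gamma}{\mu},\qquad\beta=\frac1{\log(3m)},$$
$$H=6\sigma\sqrt{1+\log(3m/\beta)},\qquad s^2=\frac{(a+H)^3}{\sigma}.$$
Note that $s\ge\sigma$. Each query $q$ gives two *signed rows* $j=(q,\pm)$, with $w_j=\pm W_q$. Row $j$ keeps a running estimate $v_j$ of $w_jx$ and its running maximum $u_j$. Type $i$ keeps its spent budget $L_i$ and a capital $K_i$.

> **Procedure 1 (remeasurement).**
>
> 1. **Measure.** Observe $Y_q=W_qx+\mathcal N(0,\sigma^2)$ for every $q$. Set $u_j=v_j=\pm Y_q$ for $j=(q,\pm)$. Set $K_i=1$ and $L_i=\sigma^{-2}\sum_qW_{qi}^2$.
>
> 2. **Fit.** Minimize $\max_j(w_jy-u_j)$ over $y\in\mathcal C$. If the minimum is at most $a+\sigma$, output a minimizer and stop. Otherwise the dual program gives a probability vector $\lambda$ with
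> $$\sum_j\lambda_j(w_jy-u_j)>a+\sigma\quad\text{for all }y\in\mathcal C.\tag{1}$$
>
> 3. **Check the budget.** If $\max_iL_i>\mu^2-s^{-2}$, *abort*: output a minimizer of $\|Wy-Y\|_\infty$ over $\mathcal C$ and stop.
>
> 4. **Remeasure.** Draw $j$ with probability proportional to $\lambda_j/c_j$, where $c_j=\sum_iw_{ji}^2K_i$. Observe the residual $R=w_jx+\mathcal N(0,s^2)-u_j$.
>
> 5. **Update.** Set $v_j\leftarrow v_j+\sigma^2R/s^2$, and then $u_j\leftarrow\max(u_j,v_j)$. For every $i$, set
> $$L_i\leftarrow L_i+\frac{w_{ji}^2}{s^2},\qquad K_i\leftarrow K_i\exp\!\Big(\frac{w_{ji}^2}{s^2}\Big(\frac{a^2}{2}-aR\Big)\Big).$$
> Return to Step 2.

The Bureau allocates its budget unevenly and publishes whole persons. Both features can be accommodated.

**Corollary 2.** *Take $\mathcal C=\mathbb R_{\ge0}^N$.*

*(a) Let a $\mu$-GDP NMF measure $m$ cells with independent Gaussian noise of standard deviations $\sigma_q$. Then some $\mu$-GDP microdata mechanism has root mean squared error at most $59\max(\sigma_q,\sqrt\ell/\mu)$ in each cell $q$.*

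*(b) The output of Theorem 1 can be made integer-valued in polynomial time, adding at most $\sqrt{10d}$ to the error.*

### 3.2 The minimax error

The leading term of Theorem 1 cannot be improved.

**Theorem 3.** *Suppose the tables include the total and a table with $N'\ge8$ cells. Every $\mu^2/2$-zCDP microdata mechanism has error at least*
$$\frac{\sqrt{2\log N'}-\sqrt{2\log\log N'}-3}{\mu}-1.$$
*Consequently, let $N\to\infty$ with $\mu$ bounded above, and take any $d=o(\log N)$ tables that include the total and the detailed table. The minimax error is*
$$(1+o(1))\,\frac{\sqrt{2\log N}}{\mu}.$$

The limit does not depend on the other $d-2$ tables or on how they overlap. To first order they cost nothing. For census workloads, the order of Theorem 1 is optimal for every $d$.

**Theorem 4.** *For every census workload of order $r$ and every $\mu\le\mu_0$, the minimax error is*
$$\Theta\Big(\frac{\sqrt{d+\log N}}{\mu}\Big),$$
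*with constants depending only on $r$ and $\mu_0$.*

Both minimax formulas remain valid under $\mu^2/2$-zCDP, and when the output must be integer-valued.

### 3.3 A noisy measurement file is not enough

Call a microdata mechanism *two-stage* if it is an arbitrary post-processing of $Ax+\xi$. Here $A$ is a fixed matrix, and $\xi$ has independent centered Gaussian coordinates with fixed positive variances. If $A$ is an integer matrix, the coordinates may be discrete Gaussian. Correlated Gaussian noise is covered by a change of coordinates.

**Theorem 5.** *Consider a census workload of order $r$ with $k\mu^2\le\log B$. Every two-stage mechanism whose measurements $Ax+\xi$ are $\mu^2/2$-zCDP has error at least*
$$\frac{\sqrt{k\log B}}{8\cdot4^r\mu}-\frac14.$$

For example, take $\mu=1$ and $\lfloor\log B\rfloor-1$ binary attributes. Tabulate the population and each attribute separately, both by block and nationally. Then $d$ and $\log N$ are both of order $\log B$, and the results compare as follows.

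| Release | Worst mean squared error of a cell |
|---|---|
| Noisy counts, negative values allowed | $\Theta(\log N)$ |
| Best two-stage microdata | $\Theta(\log^2N)$ |
| Microdata from Procedure 1 | $\Theta(\log N)$ |

The upper bound in the second row is the maximum-norm fit. In this example the whole logarithmic penalty comes from fixing the measurements in advance.

## 4. Discussion

Exact accounting [1, 2] finds the least noise that a fixed list of measurements needs. Our results show that, once microdata are required, the fixed list can itself waste an unbounded factor. Remeasurement recovers this factor and leaves the privacy curve intact at every $\delta$.

The gain we prove is asymptotic. The constant 48 is not optimized, and Theorem 1 does not establish a numerical improvement at the parameters of the 2020 Census. The procedure also solves many programs in $N$ variables, and the rounding in Corollary 2(b) need not preserve additional linear constraints.

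Three questions remain. The first is the leading constant when $d$ is comparable to $\log N$ or larger. The second is the number of rounds of remeasurement needed. The third is the minimax error when the Gaussian curve is required only above a cutoff in $\delta$, as in the calibration of [1]. The proof of Theorem 3 uses events of probability about $1/N$, so such a cutoff may change the answer.

## Appendix A. Technical proofs and details

Section A.1 collects the facts we use. Sections A.2–A.4 analyze Procedure 1, and Sections A.5–A.7 prove the lower bounds. We write $e_i$ for the $i$th coordinate vector.

### A.1 Useful facts on privacy and Gaussian noise

**Fact A (filters [21, 22, 23]).** Fix two datasets and run a bounded number of adaptively chosen mechanisms. Suppose that, given the earlier outputs, step $t$ is $\mu_t$-GDP for this pair, where $\mu_t$ is a function of those outputs. If $\sum_t\mu_t^2\le\mu^2$ always, then the transcript is $\mu$-GDP for this pair. The same holds with $\mu_t^2/2$-zCDP steps and a $\mu^2/2$-zCDP conclusion.

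**Fact B (group privacy [19]).** Under $\mu^2/2$-zCDP, the outputs on datasets at $\ell_1$ distance $n$ have Rényi divergence of order $\nu\ge1$ at most $\nu n^2\mu^2/2$. Order 1 is the Kullback–Leibler (KL) divergence.

**Fact C (rounding [24]).** Given vectors $b_i$ of Euclidean norm at most 1 and $\chi^0\in[-1,1]^N$, a polynomial-time randomized algorithm finds $\chi\in\{\pm1\}^N$ such that $\sum_i(\chi_i-\chi_i^0)b_i$ is sub-Gaussian with variance proxy 40. In particular, each coordinate has second moment at most 40.

**Fact D (noise).** Let $\xi$ be $\mathcal N(0,\tau^2)$, or the discrete Gaussian $\mathcal N_{\mathbb Z}(0,\tau^2)$ with $\tau\ge1$. For all real $\eta$ and all $z,z'\ge0$,
$$\mathbb E\exp(\eta\xi)\le\exp(\eta^2\tau^2/2),\tag{2}$$
$$\mathbb P(\xi>z+\tau+z')\le\exp\big(-z'^2/2\tau^2\big)\,\mathbb P(\xi>z).\tag{3}$$
Adding discrete Gaussian noise to a count is $1/(2\tau^2)$-zCDP.

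The last statement and the discrete case of (2) are in [20]. For (3), the density or mass function satisfies $p(t+\Delta)\le\exp(-\Delta^2/2\tau^2)p(t)$ for $t,\Delta\ge0$. Integrate over $t>z$ with $\Delta=z'$, or sum over integers $t>z$ with $\Delta=\lceil z'\rceil\le z'+\tau$.

The accuracy proof uses only (2), (3) and symmetry, so it covers both kinds of noise.

### A.2 The estimates stay close to the truth under every schedule

Fix $x\in\mathcal C$ and write $\theta_j=w_jx$. Draw all noise in advance: let $\zeta_q=Y_q-W_qx$, and let $\xi_{j,t}$ be the noise in the $t$th remeasurement of row $j$.

Put $\kappa=\sigma^2/s^2\le1$. After $t$ remeasurements of $j=(q,\pm)$, the errors $u_j-\theta_j$ and $v_j-\theta_j$ equal $U_{j,t}$ and $V_{j,t}$, where $U_{j,0}=V_{j,0}=\pm\zeta_q$ and
$$V_{j,t}=V_{j,t-1}+\kappa(\xi_{j,t}-U_{j,t-1}),\qquad U_{j,t}=\max(U_{j,t-1},V_{j,t}).$$
Run this recursion for all $t$, and set
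$$X_q=\sup_{t\ge0}\max\big(U_{(q,+),t},U_{(q,-),t}\big).$$
The $X_q$ are independent and do not depend on the order in which rows are chosen. Since $U_{j,t}\ge-|\zeta_q|\ge-X_q$, at all times
$$|u_j-\theta_j|\le X_q\qquad\text{for }j=(q,\pm).\tag{4}$$

**Lemma 6.** $\mathbb E\exp(X_q^2/36\sigma^2)\le e$. *In particular, $\mathbb EX_q^2\le36\sigma^2$.*

*Proof.* Fix $j$ and drop it from the notation. For $z>0$, let $T$ be the first $t\ge0$ with $U_t>z$.

We first bound the overshoot at $T$. For $t\ge1$, on the event $\{T\ge t\}$ we have $V_t=D+\kappa\xi_t$, where $D$ is determined by the past and
$$D=V_{t-1}-\kappa U_{t-1}\le(1-\kappa)U_{t-1}\le z.$$
On this event, $T=t$ exactly when $\xi_t$ exceeds the nonnegative threshold $(z-D)/\kappa$. Apply (3) at that threshold with $\tau=s$ and $z'=2zs/\sigma$. Since $\kappa s\le\sigma$, we get
$$\mathbb P(T=t,\ V_t>3z+\sigma)\le e^{-2z^2/\sigma^2}\,\mathbb P(T=t).$$
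The same bound holds for $t=0$, by (3) with $\tau=\sigma$ and $z'=2z$. Summing over $t$ gives
$$\mathbb P(T<\infty,\ V_T>3z+\sigma)\le e^{-2z^2/\sigma^2}.$$

For $t>T$ we have $U_{t-1}>z$. With $\eta=2z/\sigma^2$, (2) gives
$$\mathbb E\big[e^{\eta(V_t-V_{t-1})}\mid\text{past}\big]\le\exp\big(\eta^2\kappa^2s^2/2-\eta\kappa z\big)=1.$$
By Ville's maximal inequality, the probability that $T<\infty$ and $V$ later exceeds $V_T+z$ is at most $e^{-\eta z}=e^{-2z^2/\sigma^2}$. Adding the two bounds, for both signs, yields
$$\mathbb P(X_q>\sigma+4z)\le4e^{-2z^2/\sigma^2}.$$

Hence $Z=(X_q-\sigma)_+^2/8\sigma^2$ is stochastically dominated by $\log4$ plus a standard exponential variable. By Cauchy–Schwarz, $X_q^2\le9\sigma^2(1+Z)$. Therefore
$$\mathbb E\exp(X_q^2/36\sigma^2)\le e^{1/4}\cdot\sqrt2\cdot\tfrac43<e.$$
The second claim follows from Jensen's inequality. ∎

### A.3 The total capital is a supermartingale

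Let $\Phi=\sum_iK_i$, so that initially $\Phi=N$. Freeze $\Phi$ when the procedure stops, or as soon as $|u_j-\theta_j|>H$ for some $j$.

**Lemma 7.** *The frozen process $\Phi$ is a nonnegative supermartingale.*

*Proof.* Condition on the past at an execution of Step 4 before freezing. Put $g_j=\theta_j-u_j$ and $t_j=a(a-g_j)/s^2$.

If row $j$ is drawn, then $R=g_j+\xi$ for fresh noise $\xi$. By (2) and $w_{ji}^4\le w_{ji}^2$, the expected multiplier of $K_i$ is at most
$$\exp\Big(\frac{w_{ji}^2}{s^2}\Big(\frac{a^2}2-ag_j\Big)+\frac{w_{ji}^4a^2}{2s^2}\Big)\le\exp(w_{ji}^2t_j)\le1+w_{ji}^2(e^{t_j}-1).$$
The last step is convexity. So the expected increase of $\Phi$, given $j$, is at most $c_j(e^{t_j}-1)$. Row $j$ is drawn with probability proportional to $\lambda_j/c_j$. It therefore suffices to prove
$$\sum_j\lambda_j(e^{t_j}-1)\le0.$$

Since $|g_j|\le H$, the choice of $s$ gives $|t_j|\le a\sigma/(a+H)^2\le1$ and $t_j^2\le a\sigma/s^2$. Applying (1) at $y=x$ gives $\sum_j\lambda_jg_j>a+\sigma$, and hence $\sum_j\lambda_jt_j\le-a\sigma/s^2$. The claim follows from $e^t-1\le t+t^2$ for $|t|\le1$. ∎

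### A.4 Proofs of Theorem 1 and Corollary 2

**Privacy and running time.** For the pair $x,x+e_i$, the sum of the squared privacy parameters of all measurements so far is $L_i$. The choice of $j$ uses the data only through earlier outputs. Initially $L_i\le d/\sigma^2\le\mu^2/4$, and Step 3 keeps $L_i\le\mu^2$.

Each row has a nonzero entry, so the number of rounds is bounded, and Fact A gives both privacy claims. If $W$ has entries in $\{0,1\}$, each query is remeasured at most $\mu^2s^2$ times. This number does not depend on $\mu$ and is polynomial in $d$ and $\log(3mN)$.

**The probability of aborting is at most $\beta$.** Note that $Ne^{-\ell}=\beta/3$. Each of the following events fails with probability at most $\beta/3$.

1. $\max_qX_q\le H$. This follows from Lemma 6, Markov's inequality and a union bound.
2. $\sum_qW_{qi}^2X_q^2\le36\sigma^2(d+\ell)$ for all $i$. Independence, Jensen's inequality and Lemma 6 give $\mathbb E\exp(\sum_qW_{qi}^2X_q^2/36\sigma^2)\le e^d$. So each $i$ fails with probability at most $e^{-\ell}$.
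3. The frozen process $\Phi$ never exceeds $e^\ell$. This follows from Lemma 7 and Ville's inequality.

Suppose all three hold. By (4), $\Phi$ is not frozen before the procedure stops. Thus $\log K_i\le\ell$ throughout.

Let a superscript 0 denote initial values. The updates in Step 5 give the identity
$$\log K_i=\frac{a^2}{2}(L_i-L_i^0)-aG_i,\qquad G_i=\frac1{\sigma^2}\sum_jw_{ji}^2(v_j-v_j^0).$$
Over the two signed rows of $q$, both the $v_j^0$ and the $\theta_j$ sum to zero. Also $v_j-\theta_j\le X_q$. By Cauchy–Schwarz and the second event,
$$G_i\le\frac2{\sigma^2}\sum_qW_{qi}^2X_q\le\frac{12\sqrt{d(d+\ell)}}{\sigma}=6\gamma\mu.$$

Write $\bar a=a\mu=\sqrt{2\ell}+26\gamma$. Since $L_i^0+s^{-2}\le2d/\sigma^2$, we obtain
$$L_i+s^{-2}\le\frac{\mu^2}{\bar a}\Big(\frac{2\ell}{\bar a}+12\gamma+\frac{\bar ad}{2\gamma^2}\Big).\tag{5}$$
The first term in parentheses is at most $\sqrt{2\ell}$. The third is at most $\gamma+13\gamma$, because $d\sqrt\ell/\gamma^2\le\sqrt d\le\gamma$. So the parenthesis is at most $\bar a$, and (5) gives $L_i+s^{-2}\le\mu^2$ at all times. The procedure does not abort.

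**Accuracy.** If the procedure stops in Step 2, then $w_jy\le u_j+a+\sigma$ for both signs. By (4),
$$|W_qy-W_qx|\le a+\sigma+X_q.$$
If it aborts, the error is at most $2\|\zeta\|_\infty$, because $x\in\mathcal C$. With $t=2\sigma^2\log(2m/\beta)$,
$$\mathbb E\big[\|\zeta\|_\infty^2\mathbf 1_{\rm abort}\big]\le\beta t+\int_t^\infty2me^{-z/2\sigma^2}dz=2\sigma^2\beta\Big(\log(2m)+1+\log\frac1\beta\Big)\le4\sigma^2.$$
By Minkowski's inequality and Lemma 6, the root mean squared error is at most
$$a+\sigma+6\sigma+4\sigma=\frac{\sqrt{2\ell}+48\gamma}{\mu}.$$
This proves Theorem 1. ∎

**Proof of Corollary 2.** (a) Privacy of the NMF means that $\sum_{q\ni i}\sigma_q^{-2}\le\mu^2$ for every type $i$. Multiply the indicator of cell $q$ by $\omega_q=\min(1,\sqrt\ell/(\mu\sigma_q))$. The resulting matrix satisfies the hypothesis of Theorem 1 with $d=\ell\ge1$. Dividing the error bound by $\omega_q$ gives the claim, since $\sqrt2+48\cdot2^{1/4}<59$.

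(b) Apply Fact C with $b_i=We_i/\sqrt d$ and $\chi_i^0=2(y_i-\lfloor y_i\rfloor)-1$. Output $y_i'=\lfloor y_i\rfloor+(1+\chi_i)/2$. Then $y'-y=(\chi-\chi^0)/2$, so each coordinate of $W(y'-y)$ has second moment at most $10d$. ∎

### A.5 Proof of Theorem 3

From now on, $\alpha<\infty$ is the error of a $\mu^2/2$-zCDP microdata mechanism. We write $y(c)$ for the output count of cell $c$ and $|y|$ for the output total. This first proof is the packing argument of [5], with the constant tracked.

Put $\Lambda=\log N'\ge2$ and $z=\sqrt{2\Lambda}-1$. We may assume $\alpha\le\sqrt{2\Lambda}/\mu$. On the empty dataset $\mathbb E|y|\le\alpha$, so some cell $c$ of the given table has $\mathbb Ey(c)\le\alpha/N'$. By nonnegativity and Markov's inequality, the event $\{y(c)\ge1/\mu\}$ has probability
$$p\le\sqrt{2\Lambda}\,e^{-\Lambda}\le e^{-z^2/2}.$$

Let $n=\lfloor(z-\sqrt{2\log\Lambda})/\mu\rfloor$. If $n\le1/\mu$, the claimed bound is negative and there is nothing to prove. Otherwise add $n$ persons to $c$, and let $p'$ be the new probability of the event. Hölder's inequality and Fact B, at order $\nu=z/(n\mu)>1$, give
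$$p'\le\big(e^{\nu n^2\mu^2/2}p\big)^{1-1/\nu}\le e^{-(z-n\mu)^2/2}\le1/\Lambda.$$
Since $n/\Lambda\le1/\mu$, it follows that
$$\alpha\ge(n-1/\mu)(1-1/\Lambda)\ge n-2/\mu,$$
which implies the stated bound. The minimax formula follows by taking $N'=N$ and applying Theorem 1 and Corollary 2(b). ∎

### A.6 Proof of Theorem 4

Theorem 1 and Corollary 2(b) give the upper bound. The lower bound combines two lemmas.

**Lemma 8.** *Suppose $d$ tables include the total and together distinguish all $N$ types. Then $(4\alpha+1)^2\mu^2\ge\log N-5d$.*

*Proof.* Let $n=\lfloor4\alpha\rfloor+1$, let $I$ be a uniform type, and run the mechanism on $ne_I$.

Let $c_t(i)$ be the cell of table $t$ containing $i$. Let $p_t(i)$ be the conditional probability that $I\in c_t(i)$, given that $I\in c_1(i)\cap\dots\cap c_{t-1}(i)$. Then $\prod_tp_t(i)=1/N$. Define, with $0/0=0$,
$$Q(i\mid y)=\prod_{t=1}^d\frac12\Big(p_t(i)+\frac{y(c_t(i))}{|y|}\Big).$$
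Given the first $t-1$ cells, the $t$th factor sums to at most 1 over the possible next cells. Hence $\sum_iQ(i\mid y)\le1$.

Call $t$ *good* if $y(c_t(I))\ge n/2$ and $|y|\le2n$. Given $I$, Markov's inequality shows that $t$ fails to be good with probability at most $5\alpha^2/n^2\le1/2$. The $t$th factor of $Q(I\mid y)$ is at least $1/8$ if $t$ is good, and at least $p_t(I)/2$ always. So the conditional entropy of $I$ given $y$ is at most
$$\mathbb E[-\log Q(I\mid y)]\le d\log8+\tfrac12\log N.$$

The mutual information of $I$ and $y$ is therefore at least $\frac12\log N-d\log8$. It is also at most the average KL divergence from the output on $ne_I$ to the output on the empty dataset. By Fact B, this is at most $n^2\mu^2/2$. ∎

The next lemma uses the averaging and covariance method of [25, 26].

**Lemma 9.** *For a census workload of order $r$, we have $hk\le4^{r+1}(e^{\mu^2}-1)\alpha^2$.*

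*Proof.* Let $F(x)$ and $\Sigma(x)$ be the mean and covariance of $Wy$ on input $x$. Neighboring inputs give output distributions at $\chi^2$-divergence at most $e^{\mu^2}-1$. By Cauchy–Schwarz, for all $v\in\mathbb R^m$,
$$\big(v^\top(F(x+e_i)-F(x))\big)^2\le(e^{\mu^2}-1)\,v^\top\Sigma(x)v.$$
Average over $x\in\{0,\dots,n-1\}^N$ and apply Jensen's inequality. The differences telescope, so their average is within $2\alpha/n$ of $We_i$ in each coordinate. Letting $n\to\infty$ along a subsequence gives a matrix $\Sigma$, with entries at most $\alpha^2$ in absolute value, such that
$$(v^\top We_i)^2\le(e^{\mu^2}-1)\,v^\top\Sigma v\qquad\text{for all }v,i.\tag{6}$$

Label two children of each non-block unit, and two values of each attribute, by $+1$ and $-1$. Choose a type $I$ using independent uniform signs. The signs $\epsilon_1,\dots,\epsilon_{h-1}$ select its path down from the nation, and a sign vector $z$ selects its attributes. Put $\epsilon_0=1$, and let $z_S$ be the product of the coordinates of $z$ in $S$.

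For each level $0\le l<h$ and each $S\in\mathcal S$ with $|S|\le r$, define a vector $\psi_{l,S}$ supported on table $(l,S)$. Its nonzero entries lie on the cells that combine labelled values of the attributes in $S$ with a labelled child of the level-$(l-1)$ unit of $I$. For $l=0$, use the nation, with label $+1$. Each such entry is the product of the labels. Thus $\|\psi_{l,S}\|_1\le2^{r+1}$, and $\psi_{l,S}$ depends only on $\epsilon_1,\dots,\epsilon_{l-1}$.

Set $v=\sum_{l,S}\epsilon_lz_S\psi_{l,S}$. Each summand equals 1 at the cell containing $I$, so $v^\top We_I=hk$. All cross terms in $\mathbb E\,v^\top\Sigma v$ vanish: average over $z$ if the sets differ, and otherwise over the sign of the deeper level. Hence $\mathbb E\,v^\top\Sigma v\le hk\,4^{r+1}\alpha^2$. Taking expectations in (6) proves the lemma. ∎

For $\mu\le\mu_0$ we have $e^{\mu^2}-1\le e^{\mu_0^2}\mu^2$. Since $d\le2hk$, Lemma 9 gives $d\le C\alpha^2\mu^2$ with $C=C(r,\mu_0)$. Lemma 8 gives
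$$\log N\le5d+32\alpha^2\mu^2+2\mu_0^2.$$
As $d\ge1$, these two bounds imply $d+\log N\le C'(r,\mu_0)\,\alpha^2\mu^2$. This proves Theorem 4. ∎

### A.7 Proof of Theorem 5

Divide each row of $A$ by its noise scale, and call the result $\tilde A$. For an integer vector $v$, the KL divergence between the measurements on $x+v$ and on $x$ is $\|\tilde Av\|_2^2/2$. This holds for discrete Gaussians too, because integer shifts preserve the normalizing constant. Privacy therefore implies $\|\tilde Ae_i\|_2\le\mu$ for all $i$.

Let $n=\lfloor4\alpha\rfloor+1$, and label two values of each attribute by $\pm1$. Fix one of the $k$ sets $S\in\mathcal S$ with $|S|\le r$. Let $c_S$ be the national cell in which all attributes in $S$ equal $+1$, and let $c_{S,g}$ be its part in block $g$.

Let $x^S$ have no persons in $c_S$ and $n$ persons of every other type. Let $p_{S,g}$ be the probability that $y(c_{S,g})\ge n/2$ on input $x^S$. Accuracy in $c_S$ and nonnegativity give
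$$\sum_gp_{S,g}\le2\alpha/n\le1/2.\tag{7}$$

Fix a block $g$, and let $v$ be the sum of $n$ independent copies of
$$\Delta=\sum_{u\in\{\pm1\}^S}\Big(\prod_{t\in S}u_t\Big)\,e_{(g,u,z')},$$
where $z'$ is a uniform sign vector for the attributes outside $S$. Each copy adds one person to $c_{S,g}$. It removes at most one person of any type, and only outside $c_S$. So $x^S+v$ is a dataset with exactly $n$ persons in $c_{S,g}$.

On this dataset, $y(c_{S,g})\ge n/2$ with probability at least $1-4\alpha^2/n^2\ge3/4$. The data-processing inequality gives, for every outcome of $v$,
$$\tfrac12\|\tilde Av\|_2^2\ge\tfrac34\log(1/p_{S,g})-\log2.$$
By (7) and Jensen's inequality, the average of $\mathbb E\|\tilde Av\|_2^2$ over $g$ is at least
$$\tfrac32\log(2B)-2\log2\ge\log B.$$

For an upper bound, put $f_g(S)=\mathbb E_z[z_S\tilde Ae_{(g,z)}]$, where $z$ is a uniform sign vector for all attributes. Then $\mathbb E\tilde A\Delta=2^{|S|}f_g(S)$ and $\|\tilde A\Delta\|_2\le2^r\mu$. By independence,
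$$\mathbb E\|\tilde Av\|_2^2\le4^r\big(n^2\|f_g(S)\|_2^2+n\mu^2\big).$$
The functions $z_S$ are orthonormal, so Bessel's inequality gives $\sum_S\|f_g(S)\|_2^2\le\mu^2$. Averaging over $g$ and the $k$ sets $S$ yields
$$\log B\le4^r\mu^2\Big(\frac{n^2}{k}+n\Big).$$

Write $t=n\mu/\sqrt{k\log B}$. Since $k\mu^2\le\log B$, the last inequality implies $1\le4^r(t^2+t)$. Hence $t\ge4^{-r}/2$. Together with $n\le4\alpha+1$, this proves the theorem. ∎
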